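# Step Selection under Shared Noise: Dimension-Free Bias, Sharp Rates, and Multimodal Breakdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Returning the best of $K$ Langevin chains distorts the softmax policy that the chains are meant to sample. Deep Decoupled Softmax Q-Learning (DDSQ) responds by giving all chains the same initialization and Gaussian noise, so that only the step schedule is selected. We determine how much bias this leaves. For every smooth critic and every selection rule, we bound the bias in terms of the logarithmic range $L$ of the schedules, with no dependence on $K$ or on the action dimension $d$. For $m$-strongly log-concave targets, the worst-case Wasserstein bias is $(1+o(1))\sqrt{2\log L/m}$ as $L\to\infty$. For log-concave targets with Poincaré constant $C_P$ and $L\ge1$, it has exact order $\sqrt{C_P}\log(1+L\sqrt{\log ed})$. Multimodal critics behave differently. In one dimension, over long runs at temperature $\lambda$, shared noise protects the sampler when $L\ll\sqrt\lambda$. Once $L\gg\sqrt{\lambda\log(1/\lambda)}$, the mode weights can be exactly as biased as with independent noise. The upper bounds rest on one identity: the derivative of a Langevin sample with respect to its schedule is a martingale in reversed time.

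## 1 Introduction

Actor-free control draws actions by running Langevin dynamics on a critic. A single chain can perform poorly, so it is common to run several and keep the action of highest value. The DDSQ paper (Anonymous) observes that this pushes the policy from softmax toward hard max. Its Q-gradient Langevin generator (QGLG) therefore draws the initial action and the Gaussian perturbations once, replays them under several step schedules, and returns the best endpoint. The guarantees in that paper do not cover this final maximization.

We ask how far a sampler can be steered by choosing its step schedule after seeing the noise. The candidates are far apart: even for a standard Gaussian target, doubling the step size moves the endpoint by a distance of order $\sqrt d$. Nevertheless, we show that the effective number of candidates is governed by the logarithmic range of the schedules, however many are tried. Our contributions are as follows.

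- **Selection Bias Analysis.** In Section 3, we prove a dimension-free maximal inequality over schedules. It shows that the selected action is within distance $\epsilon$ of one whose density relative to softmax is at most $1+O(L/\epsilon)$.

- **Horizon-Free Guarantees.** In Section 4, we derive bounds that hold for runs of any length, for strongly concave, concave and one-dimensional critics. We transfer them to the discrete QGLG with an error independent of $K$.

- **Matching Examples.** In Section 5, we show that the rates for concave critics are sharp, including a $\log\log d$ term. We also give a bimodal critic on which shared noise offers no protection.

**Broader Relevance.** The upper bounds hold for arbitrary selection rules. They therefore also apply when the step size of a Langevin sampler is tuned with the random seed held fixed and the tuned run is then reported as a sample.

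## 2 Preliminaries

**Softmax Targets.** Fix a state $s$ and a temperature $\lambda$, which may depend on $s$. Write $Q=Q(s,\cdot)$, $U=-Q/\lambda$ and $H=\nabla^2U$. The softmax policy on the action space $\mathcal A$ is $\mu\propto e^{-U}\mathbf 1_{\mathcal A}$. Its Poincaré constant $C_P$ is the least number such that $\mathrm{Var}_\mu g\le C_P\int|\nabla g|^2d\mu$ for all Lipschitz $g$. We write $W_p$ for the Euclidean Wasserstein distances. Unless stated otherwise, $c,C$ are positive universal constants.

**Step Selection.** Given schedules $\delta^1,\dots,\delta^K\in(0,\infty)^T$, QGLG draws one initial action $x_0\sim\omega$ and one sequence of standard Gaussian vectors $\xi_t$. It then computes

$$x^k_{t+1}=\mathcal R\Big(x_t^k,\,-\tfrac12\delta_t^k\nabla U(x_t^k)+\sqrt{\delta_t^k}\,\xi_t\Big),\qquad x_0^k=x_0, \tag{1}$$

where $\mathcal R(x,y)$ moves $x$ by $y$ with specular reflection at the faces of $[-1,1]^d$. It returns the endpoint with the largest $Q$-value. We call this the *greedy rule*.

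**Best-of-$K$ Bounds.** If each of $K$ candidates has law $\mu$, the selected one has a law $\nu\le K\mu$. Hence $\mathrm{KL}(\nu\|\mu)\le\log K$; see Russo & Zou (2016) and Beirami et al. (2024) for bounds of this kind. An $m$-strongly log-concave $\mu$ satisfies Talagrand's inequality $W_2^2(\cdot,\mu)\le\frac2m\mathrm{KL}(\cdot\|\mu)$ (Otto & Villani, 2000), so

$$W_2(\nu,\mu)\le\sqrt{2\log K/m}. \tag{2}$$

This bound does not distinguish shared from independent noise, and it diverges as the grid of schedules is refined. Covering the candidates by Euclidean balls can remove $K$, but it introduces $d$.

## 3 Selection Bias Analysis

To isolate the effect of selection, we first start the chains at equilibrium and integrate them exactly. Theorem 5 restores the initialization and discretization errors.

**Definition 1.** Let $B$ be a Brownian motion independent of $X_0\sim\mu$. The *exact chains* solve

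$$dX_t^k=-\tfrac12\delta^k_{\lfloor t\rfloor}\nabla U(X_t^k)\,dt+\sqrt{\delta^k_{\lfloor t\rfloor}}\,dB_t,\qquad X_0^k=X_0,$$

with normal reflection at $\partial\mathcal A$. Each $X_T^k$ has law $\mu$.

**Definition 2.** A *selection rule* is any random index $\hat k$ on the same probability space. We write $\nu$ for the law of $X_T^{\hat k}$.

**Definition 3.** The *range* and *duration* of the candidate family are

$$L=\sum_{k<K}\max_t\big|\log(\delta_t^{k+1}/\delta_t^k)\big|,\qquad \tau=\max_k\tau_k,\quad\text{where }\tau_k=\sum_t\delta_t^k .$$

For constant schedules in increasing order, $L=\log(\delta^K/\delta^1)$. For linear schedules that end at $10^{-4}$ and whose starting values span $[10^{-4},1]$, as in DDSQ, $L=\log10^4\approx9.2$ for every $K\geq2$.

**Assumption 1.** $U$ is smooth on $\mathbb R^d$, with $H\succeq mI$ and $\|H\|\le\beta$ for some $m\in\mathbb R$ and $\beta<\infty$. Either $\mathcal A=[-1,1]^d$, or $\mathcal A=\mathbb R^d$ and $\int(1+|x|^2)e^{-U}dx<\infty$.

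This assumption holds throughout. It allows $m<0$, and hence multimodal critics.

**Theorem 1.** *Let $\sigma^2=\int_0^\tau e^{-mr}dr$ and $\ell=L\sigma/\sqrt{8\pi}$. For every bounded Lipschitz $g$,*

$$\mathbb E\max_k g(X_T^k)\le\int g\,d\mu+\ell\int|\nabla g|\,d\mu. \tag{3}$$

*Consequently, for every selection rule and every $\epsilon>0$, there is a probability measure $\rho$ with*

$$W_\infty(\nu,\rho)\le\epsilon\qquad\text{and}\qquad\rho\le(1+\ell/\epsilon)\,\mu. \tag{4}$$

After a displacement of at most $\epsilon$, the output therefore obeys the density bound of a best-of-$(1+\ell/\epsilon)$ draw. None of $K$, $d$ and $\beta$ appears.

The proof, in Appendix A.1, has two main steps. First, we join the candidates by a curve of schedules and differentiate the endpoint along it. In reversed time, the change in the drift and the change in the noise combine into a single Brownian increment. The derivative is then a martingale *conditionally on the endpoint*. Second, we integrate the increase of $g$ along the curve. Since $\nabla g$ at the endpoint is known when the reversed clock starts, only one scalar component of the martingale contributes.

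## 4 Horizon-Free Guarantees and Discrete Sampling

**Strongly Concave Critics.** When $m>0$, we have $\sigma^2\le1/m$ for every duration.

**Theorem 2.** *If $m>0$, every selection rule satisfies*

$$\sqrt m\,W_1(\nu,\mu)\le\frac{L}{\sqrt{8\pi}},\qquad\sqrt m\,W_2(\nu,\mu)\le\min\Big\{\frac L{\sqrt{2\pi}},\ \frac15+\sqrt{2\log(1+L)}\Big\}.$$

In effect, shared noise replaces $K$ in (2) by $1+L$. The bias grows as the square root of an iterated logarithm of the step-size ratio.

**Concave Critics.** When $m=0$, the constant $\sigma=\sqrt\tau$ grows with the run. A spectral estimate removes this growth.

**Theorem 3.** *If $m\ge0$, every selection rule satisfies*

$$W_2(\nu,\mu)\le C\sqrt{C_P}\,\log\Big(1+L\sqrt{\log(ed)}\Big).$$

**Multimodal Critics.** With several modes, both $\sigma$ and $C_P$ can be exponentially large in $1/\lambda$. In one dimension, neither is needed.

**Theorem 4.** *Let $d=1$, let $v$ be the variance of $\mu$, and let $\kappa=\max\{0,-m\}$. Every selection rule satisfies*

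$$W_1(\nu,\mu)\le\mathbb E\max_k|X_T^k-X_T^1|\le CL\big(\sqrt v+v\sqrt\kappa\big).$$

On $[-1,1]$ with $Q''$ bounded above by a constant, the bias is thus $O(L/\sqrt\lambda)$ for $\lambda\le1$, whatever the duration.

**Discrete Chains.** The next bound holds for all schedules simultaneously.

**Theorem 5.** *Let $\mathcal A=[-1,1]^d$, $G=\max_{\mathcal A}\|\nabla U\|_\infty$ and $\bar\delta=\max_{k,t}\delta_t^k$, and suppose $\bar\delta\beta\le2$. Put $\Gamma=\min\{\tau,2/m\}$ if $m>0$, and $\Gamma=\tau e^{-m\tau/2}$ otherwise. The chains (1) can be coupled with the exact chains so that*

$$\Big\|\max_k|x_T^k-X_T^k|\Big\|_{L^2}\le\max_ke^{-m\tau_k/2}\,W_2(\omega,\mu)+C(1+\beta\Gamma)\sqrt d\,\Big(G\bar\delta+\sqrt{\bar\delta\log(2dT)}\Big).$$

The index chosen by QGLG is a selection rule in the sense of Definition 2. The Wasserstein bounds of Theorems 2–4 therefore hold for its actual output once this error is added.

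**Remark 1.** The added error depends on $d$, and it is not small at the largest steps used in the DDSQ experiments. The dimension-free claim concerns the selection bias only.

## 5 Examples and Discussions

All examples use constant schedules. The proofs are in Appendices A.5 and A.6.

**Quadratic Critics.** Both asymptotic constants in Theorem 2, for $W_1$ at small $L$ and for $W_2$ at large $L$, are optimal.

**Proposition 1.** *Let $\mathcal A=\mathbb R^d$ and $U=m|x|^2/2$. Set $w_d=\liminf_{T\to\infty}\sqrt m\,W_1(\nu,\mu)$.*

1. *With steps $\{1,e^L\}$, the greedy rule has $\liminf_dw_d\ge\tanh(L/2)/\sqrt{2\pi}$. This is asymptotic to $L/\sqrt{8\pi}$ as $L\to0$.*
2. *With steps $\{1,e,\dots,e^L\}$ and integer $L\to\infty$, the greedy rule has $\liminf_dw_d\ge(1-o(1))\sqrt{\log L}$. The rule that maximizes the first coordinate has $w_d\ge(1-o(1))\sqrt{2\log L}$ for every $d$.*

**Linear Critics.** The dimension dependence in Theorem 3 is necessary. It appears when all action coordinates concentrate near their limits.

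**Proposition 2.** *Let $Q(x)=-\sum_ix_i$ on $[-1,1]^d$. For every $d\ge1$ and $L\ge1$, there are a temperature, a candidate family of range $L$ and a selection rule with*

$$W_1(\nu,\mu)\ge c\sqrt{C_P}\,\log\Big(1+L\sqrt{\log(ed)}\Big).$$

**Bimodal Critics.** Suppose a narrow peak has softmax mass $p$ and a lower, broader plateau has the rest. Independent best-of-$K$ sampling returns the peak with probability $1-(1-p)^K$. The same can happen with shared noise and nearly identical steps.

**Theorem 6.** *Fix $p\in(0,1)$ and $K\ge2$. There are smooth critics $Q_\lambda$ on $[-1,1]$, with $Q_\lambda''\le9/4$, for which the following holds. Take $K$ geometrically spaced steps of a suitable scale, with range $L\le1$ satisfying $L/\sqrt{\lambda\log(1/\lambda)}\to\infty$, and let $T\ge e^{1/\lambda}$. Then, as $\lambda\to0$, the greedy rule has*

$$\mu\big((1/3,1]\big)\to p,\qquad\nu\big((1/3,1]\big)\to1-(1-p)^K.$$

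By Theorem 4, the bias for the same critics vanishes if $L/\sqrt\lambda\to0$. This locates the transition up to a factor $\sqrt{\log(1/\lambda)}$.

**Upcrossings, Sensitivities and Shared Noise: A Comparison.** Inequality (3) is modeled on the Rice-formula bound for maxima of smooth Gaussian processes, which Davies (1977) used to correct for the selection of a nuisance parameter. That argument uses the independence of a constant-variance Gaussian process and its derivative. Our candidates are generally not Gaussian, and the reversed martingale replaces this independence.

The closest work in technique is Assaraf et al. (2015), who study the derivative of a Langevin diffusion under drift perturbations using time reversal and Feynman–Kac estimates. A change of schedule perturbs drift and noise together, and this is what produces a martingale. The use of the backward Brownian motion follows the idea of Lyons & Zheng (1988).

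Among recent works, Farell (2026) analyzes how noise sharing affects the variance of averages over parallel chains, where the coupling adds no bias. Koo et al. (2026) study the robustness of common-noise synchronization when a double-well potential is perturbed. We know of no earlier bound on selection among step schedules beyond the generic ones in Section 2.

## 6 Conclusion and Future Work

For concave critics, shared noise limits the bias of step selection however many schedules are tried, and we have found the sharp rates. For multimodal critics at low temperature, a tiny difference in step size can restore the full best-of-$K$ bias in the mode weights.

Three points remain open. The constant $\sqrt2$ in Proposition 1 and the lower bound in Proposition 2 use rules other than the greedy one. The bimodal example needs runs long enough to cross between modes, and it leaves a logarithmic gap. Finally, for nonconcave critics with $d\ge2$, we have only the duration-dependent bound of Theorem 1.

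## A Proofs

### A.1 Proof of Theorem 1

**Notation and preliminaries.** Interpolate the logarithms of consecutive schedules linearly. This gives schedules $\delta^{(u)}$, $u\in[0,L]$, that pass through all candidates and satisfy $|\partial_u\log\delta_t^{(u)}|\le1$. By convexity of the exponential, their durations $\tau(u)$ are at most $\tau$. Let $X^{(u)}$ be the corresponding exact chains.

Write $F^\epsilon$ for the closed $\epsilon$-neighborhood of $F$. We use the following form of Strassen's (1965) Theorem 11.

> **(S)** If $N\ge1$ and $\nu(F)\le N\mu(F^\epsilon)$ for all closed $F$, then some probability measure $\rho\le N\mu$ has $W_\infty(\nu,\rho)\le\epsilon$.

To deduce it from the version for equal masses, add to $\nu$ an isolated atom of mass $N-1$ that may be matched to any point. Then couple the result with $N\mu$.

**Step 1: The reversed martingale.**

**Lemma 1.** *Let $\mathcal A=\mathbb R^d$. The curve $u\mapsto X_T^{(u)}$ is continuous and piecewise $C^1$. For each $u$ other than the interpolation knots, its derivative is*

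$$Y^{(u)}=-\frac12\int_0^{\tau(u)}\bar c_r\,J_r^\top\,d\bar B_r. \tag{5}$$

*Here $\bar c$ is deterministic with $|\bar c|\le1$, $\bar B$ is a Brownian motion independent of $X_T^{(u)}$, and*

$$d\bar X_r=-\tfrac12\nabla U(\bar X_r)dr+d\bar B_r,\quad\bar X_0=X_T^{(u)},\qquad\dot J_r=-\tfrac12H(\bar X_r)J_r,\quad J_0=I.$$

*Proof.* The integral $\int_0^t\sqrt{\delta^{(u)}}\,dB$ is a finite sum of Brownian increments, with coefficients smooth in $u$ between knots. Subtracting it from $X^{(u)}$ leaves an ordinary differential equation, so we may differentiate pathwise. With $Y_t=\partial_uX_t^{(u)}$ and $c=\partial_u\log\delta^{(u)}$, we get $Y_0=0$ and

$$dY=-\tfrac12\delta H(X)Y\,dt+\tfrac c2\big(\sqrt\delta\,dB-\delta\nabla U(X)\,dt\big).$$

Now fix $u$ and pass to the clock $r=\int_0^t\delta$, which ends at $\theta=\tau(u)$. In this clock, $X$ is the stationary diffusion with generator $\mathcal G=\frac12(\Delta-\nabla U\cdot\nabla)$, and

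$$dY=-\tfrac12H(X)Y\,dr+\tfrac c2\big(dX-\tfrac12\nabla U(X)\,dr\big).$$

Let $\Phi$ solve $\dot\Phi_r=\frac12\Phi_rH(X_r)$ with $\Phi_\theta=I$. Variation of constants gives

$$Y^{(u)}=\frac12\int_0^\theta c_r\Phi_r\big(dX_r-\tfrac12\nabla U(X_r)\,dr\big).$$

This is a pathwise Stieltjes integral, since $c\Phi$ has finite variation.

By reversibility, $\bar X_r=X_{\theta-r}$ has the same law as $X$. Hence

$$\bar B_r=\bar X_r-\bar X_0+\tfrac12\int_0^r\nabla U(\bar X_s)\,ds$$

is a Brownian motion in the filtration of $\bar X$. Since $H$ is symmetric, $J_r=\Phi_{\theta-r}^\top$ solves the stated equation. Substituting $r\mapsto\theta-r$ gives (5), with $\bar c_r=c_{\theta-r}$. The integrand is now adapted and of finite variation, so the integral agrees with the Itô integral. ∎

**Step 2: The maximal inequality on $\mathbb R^d$.** For $g\in C_b^1$,

$$\mathbb E\max_kg(X_T^k)\le\int g\,d\mu+\int_0^L\mathbb E\big\langle\nabla g(X_T^{(u)}),Y^{(u)}\big\rangle_+\,du. \tag{6}$$

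Condition on $X_T^{(u)}$ and put $z=\nabla g(X_T^{(u)})$. We have $\|J_r\|\le e^{-mr/2}$. By (5), $\langle z,Y^{(u)}\rangle$ is therefore the terminal value of a continuous martingale with quadratic variation at most $\sigma^2|z|^2/4$.

Represent this martingale as a time-changed Brownian motion and apply optional stopping to the positive part. The conditional mean of $\langle z,Y^{(u)}\rangle_+$ is then at most $\sigma|z|/(2\sqrt{2\pi})$. Since $X_T^{(u)}\sim\mu$, this proves (3) for $g\in C_b^1$.

**Step 3: The cube.** Let $\psi$ be smooth, even and convex, vanishing exactly on $[-1,1]$, with $\psi''=1$ outside $[-2,2]$. For large $n$, the potential $U_n=U+n\sum_i\psi(x_i)$ satisfies Assumption 1 on $\mathbb R^d$ with the same $m$. Its Gibbs measure $\mu_n$ converges to $\mu$ in total variation and in second moment. We may therefore start its chains at $X_0$ with probability tending to one.

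Fix a schedule, a common starting point in the cube, a Brownian path and $\epsilon>0$. Let $X^n$ be the penalized path and $X$ the reflected one.

For large $n$, $X^n$ stays in $[-1-\epsilon,1+\epsilon]^d$. Otherwise, before the first exit, some coordinate would cross from distance $\epsilon/2$ to distance $\epsilon$ outside $[-1,1]$ during an interval $[s,t]$. This requires a noise increment of size at least $\epsilon/2+M_n(t-s)$, where $M_n\to\infty$. A continuous noise path on $[0,T]$ has no such increments for large $n$.

Let $e=X^n-X$. When $e_i>\epsilon$, we have $X_i^n>-1$ and $X_i<1$, so neither the penalty nor the reflection can increase $e_i$. The case $e_i<-\epsilon$ is symmetric. Thus

$$|e_i(t)|\le\epsilon+\tfrac12\int_0^t\delta\,|\partial_iU(X^n)-\partial_iU(X)|\,ds,$$

and Grönwall's inequality gives $|e(T)|\le\sqrt d\,\epsilon\,e^{\beta\tau/2}$.

The $K$ endpoints therefore converge jointly in probability, and (3) passes to the limit. On either action space, mollification extends (3) to bounded Lipschitz $g$, because $\mu$ has a density.

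**Step 4: The coupling.** Apply (3) to $g=(1-\mathrm{dist}(\cdot,F)/\epsilon)_+$. This gives $\nu(F)\le(1+\ell/\epsilon)\mu(F^\epsilon)$, and (S) yields (4). ∎

### A.2 Proofs of Theorems 2 and 3

Part (i) of the next lemma is due to Peyre (2018). Part (ii) uses the set-growth argument of Gromov & Milman (1983).

**Lemma 2.** *Suppose $\nu\ll\mu$ and $\int g\,d(\nu-\mu)\le\Lambda\|\nabla g\|_{L^2(\mu)}$ for all bounded Lipschitz $g$. Then*

*(i) $W_2(\nu,\mu)\le2\Lambda$;*

*(ii) $W_2(\nu,\mu)\le C\sqrt{C_P}\log(1+\Lambda/\sqrt{C_P})$ if $C_P<\infty$.*

*Proof.* (i) For bounded Lipschitz $f$, let $f_t(x)=\inf_y\{f(y)+|x-y|^2/(2t)\}$. It solves $\partial_tf_t=-|\nabla f_t|^2/2$ almost everywhere. With $\nu_t=\nu+(1-t)^2(\mu-\nu)$,

$$\frac d{dt}\int f_t\,d\nu_t\le-\tfrac12(1-t)^2\|\nabla f_t\|_{L^2(\mu)}^2+2(1-t)\Lambda\|\nabla f_t\|_{L^2(\mu)}\le2\Lambda^2.$$

Integrate over $[0,1]$ and apply Kantorovich duality.

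(ii) Fix an integer $j\ge0$ and let $\nu'=\mu+2^{-j}(\nu-\mu)$. By (i), $W_2(\nu',\mu)\le2^{1-j}\Lambda$. Reweight an optimal coupling by $d\nu/d\nu'\le2^j$. This gives a probability measure $\rho_j\le2^j\mu$ with $W_2(\nu,\rho_j)\le2^{1-j/2}\Lambda$.

Put $\epsilon=2\sqrt{C_P}$. If $\mu(F^\epsilon)\le1/2$, the Poincaré inequality for $g=(1-\mathrm{dist}(\cdot,F)/\epsilon)_+$ gives

$$\tfrac12\mu(F)\le\mathrm{Var}_\mu g\le\tfrac14\mu(F^\epsilon).$$

For $j\ge2$, it follows that $\rho_j(F)\le2^{j-1}\mu(F^\epsilon)$. This also holds trivially when $\mu(F^\epsilon)>1/2$. By (S), a displacement of at most $\epsilon$ halves the density bound.

Repeat until the density bound is $2$. A probability measure $\rho\le2\mu$ satisfies the hypothesis of the lemma with $\Lambda=\sqrt{C_P}$, so $W_2(\rho,\mu)\le\epsilon$. Also $\rho_0=\mu$. Hence, for all $j\ge0$,

$$W_2(\nu,\mu)\le2^{1-j/2}\Lambda+2j\sqrt{C_P}.$$

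Take $j=0$ if $\Lambda\le\sqrt{C_P}$, and $j=\lceil\log_2(\Lambda^2/C_P)\rceil$ otherwise. ∎

*Proof of Theorem 2.* Here $\ell\le L/\sqrt{8\pi m}$. Inequality (3) gives $W_1\le\ell$ by duality, and $W_2\le2\ell$ by Lemma 2(i). Finally, take $\epsilon=1/(5\sqrt m)$ in (4). Then $\rho\le(1+L)\mu$, and Talagrand's inequality bounds $W_2(\rho,\mu)$. ∎

*Proof of Theorem 3.* First let $\mathcal A=\mathbb R^d$. Steps 1 and 2 are an auxiliary estimate in the style of Helffer & Sjöstrand (1994), for which we claim no novelty.

**Step 1: Vector fields.** For a smooth, compactly supported vector field $w$, set

$$\mathcal E(w)=\int\big(\|\nabla w\|_{\rm HS}^2+\langle Hw,w\rangle\big)d\mu,\qquad Dw=\langle\nabla U,w\rangle-\operatorname{div}w.$$

Integration by parts gives

$$\int(Dw)^2d\mu=\int\Big(\sum_{i,j}\partial_iw_j\,\partial_jw_i+\langle Hw,w\rangle\Big)d\mu\le\mathcal E(w).$$

Let $\bar w$ and $\bar x$ be the means of $w$ and $x$ under $\mu$. Then

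$$|\bar w|^2=\int\langle\bar w,x-\bar x\rangle Dw\,d\mu\le|\bar w|\sqrt{C_P\mathcal E(w)}.$$

Since $H\succeq0$, the Poincaré inequality also gives $\int|w-\bar w|^2d\mu\le C_P\mathcal E(w)$. Thus $\int|w|^2d\mu\le2C_P\mathcal E(w)$. By density, this holds on the Sobolev space $W^{1,2}(\mu)$.

**Step 2: The Jacobian.** On matrix-valued functions, consider the Feynman–Kac semigroup $\mathcal P_rM(x)=\mathbb E_x[J_r^\top M(\bar X_r)J_r]$. Its generator is $\mathcal GM-\frac12(HM+MH)$, a bounded symmetric perturbation of $\mathcal G$ on $L^2(\mu)$. Applying Step 1 to each column of $M$, its quadratic form satisfies

$$\frac12\int\big(\|\nabla M\|_{\rm HS}^2+\operatorname{tr}M^\top HM+\operatorname{tr}MHM^\top\big)d\mu\ge\frac1{4C_P}\int\|M\|_{\rm HS}^2\,d\mu.$$

Together with $\|J_r\|\le1$, this gives $\int\|\mathcal P_rI\|\,d\mu\le\min\{1,\sqrt d\,e^{-r/(4C_P)}\}$. Therefore the function $S(x)=\int_0^\infty\|\mathcal P_rI(x)\|\,dr$ satisfies $\int S\,d\mu\le4C_P\log(ed)$.

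**Step 3: Conclusion.** By (5), given $X_T^{(u)}=x$, the variable $\langle z,Y^{(u)}\rangle$ is centered with variance at most $S(x)|z|^2/4$. Its positive part has mean at most $\sqrt{S(x)}\,|z|/4$. Inequality (6) and Cauchy–Schwarz give

$$\mathbb E\max_kg(X_T^k)\le\int g\,d\mu+\tfrac12L\sqrt{C_P\log(ed)}\,\|\nabla g\|_{L^2(\mu)}.$$

Two log-concave probability measures at total variation distance at most $1/2$ have Poincaré constants within a universal factor (Milman, 2009). Hence the approximation in Appendix A.1 carries this inequality to the cube, with $C$ in place of $1/2$. Mollify and apply Lemma 2(ii). ∎

### A.3 Proof of Theorem 4

By the approximation in Appendix A.1 and Fatou's lemma, we may take $\mathcal A=\mathbb R$. Now $J_r$ is a positive scalar. Let $A=\int_0^{\tau(u)}J_r\,dr$, $h(x)=x-\int y\,d\mu(y)$ and $P_r=e^{r\mathcal G}$. Since $(P_rh)'(x)=\mathbb E_xJ_r$,

$$\mathbb EJ_r=\int(P_rh)'\,d\mu=-2\frac d{dr}\int hP_rh\,d\mu.$$

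The operator $P_r$ is positive semidefinite, so integration gives $\mathbb EA\le2v$.

Next, $\dot J\le\kappa J/2$ gives $J_r\le1+\frac\kappa2\int_0^rJ_s\,ds$. Consequently $\int_0^{\tau(u)}J_r^2\,dr\le A+\kappa A^2/4$. The Burkholder–Davis–Gundy inequality applied to (5) yields

$$\mathbb E|Y^{(u)}|\le C\,\mathbb E\big(\sqrt A+\sqrt\kappa A\big)\le C'\big(\sqrt v+v\sqrt\kappa\big).$$

Integrate over $u\in[0,L]$. ∎

### A.4 Proof of Theorem 5

Couple $x_0$ and $X_0$ optimally and independently of $B$. Set $\xi_t=B_{t+1}-B_t$ and

$$\eta=\tfrac12G\bar\delta+\sqrt{\bar\delta}\,\max_{t<T,\ i\le d}\ \operatorname{osc}_{[t,t+1]}B_i .$$

This variable is common to all schedules. Gaussian tail bounds give $\|\eta\|_{L^2}\le C\big(G\bar\delta+\sqrt{\bar\delta\log(2dT)}\big)$.

Reflection in an interval does not increase oscillation, so each coordinate of either chain moves by at most $\eta$ during a step. Fix a schedule and put $e_t=x_t-X_t$. If $\eta\ge2$, then $|e_T|\le\sqrt d\,\eta$ trivially, so assume $\eta<2$. The vector $e_{t+1}$ equals

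$$\tilde e_t=e_t-\frac{\delta_t}2\int_t^{t+1}\big(\nabla U(x_t)-\nabla U(X_s)\big)ds$$

plus a boundary correction.

In coordinate $i$, this correction can be positive only if the discrete chain bounced at $-1$ or the exact chain touched $+1$. In either case $e_{t+1,i}\le\eta$. Negative corrections are symmetric. Writing $\mathsf d$ for the Euclidean distance to $[-\eta,\eta]^d$, we obtain $\mathsf d(e_{t+1})\le\mathsf d(\tilde e_t)$.

Moreover, $\tilde e_t$ is within $\frac12\delta_t\beta\sqrt d\,\eta$ of $(I-\frac12\delta_t\bar H)e_t$, where $\bar H$ is the average of $H$ on the segment from $X_t$ to $x_t$. Split $e_t$ into its projection onto $[-\eta,\eta]^d$ and the remainder. Since $\delta_t\beta\le2$, this gives

$$\mathsf d(e_{t+1})\le(1-m\delta_t/2)\,\mathsf d(e_t)+\delta_t\beta\sqrt d\,\eta.$$

Iterating, $|e_T|\le e^{-m\tau_k/2}|e_0|+(1+\beta\Gamma)\sqrt d\,\eta$ for the $k$-th schedule. Take the maximum over $k$, and then the $L^2$ norm. ∎

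### A.5 Proofs of Propositions 1 and 2

If $f$ is 1-Lipschitz, the rule that maximizes $f$ satisfies

$$W_1(\nu,\mu)\ge\mathbb E\max_kf(X_T^k)-\int f\,d\mu. \tag{7}$$

We use two classical facts.

- For a stationary standard Gaussian sequence whose correlations tend to zero, the maximum of $n$ terms divided by $\sqrt{2\log n}$ tends to $1$ in probability (Berman, 1964).
- For the centered stationary Gaussian process $O$ with covariance $e^{-|s|/2}$, we have $\Pr(\max_{[0,1]}O\ge y)\ge c\,ye^{-y^2/2}$ for $y\ge1$ (Pickands, 1969).

*Proof of Proposition 1.* Write the steps as $e^{u_k}$ and solve the linear equation. As $T\to\infty$, the vectors $\sqrt mX_T^k$ converge jointly to standard Gaussian vectors $G_k$ with

$$\mathrm{Cov}(G_k,G_l)=\operatorname{sech}\big((u_k-u_l)/2\big)\,I.$$

This covariance is familiar from random polynomials (Dembo et al., 2002). Taking $f(x)=x_1$ in (7) and applying Berman's theorem proves the last claim.

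The greedy rule maximizes $f(x)=-|x|$. By the central limit theorem, as $d\to\infty$,

$$\big(\sqrt d-|G_k|\big)_k\Rightarrow\big(\zeta_k/\sqrt2\big)_k,$$

where the $\zeta_k$ are jointly Gaussian and standard, with correlations $\operatorname{sech}^2((u_k-u_l)/2)$. Second moments are bounded, so $\liminf_dw_d\ge\mathbb E\max_k\zeta_k/\sqrt2$. For two candidates, $\mathbb E\max_k\zeta_k=\tanh(L/2)/\sqrt\pi$. For $u_k=0,\dots,L$, apply Berman's theorem. ∎

*Proof of Proposition 2.* Use steps $\lambda^2\delta$, where $\delta$ runs over a finite subset of $[1,e^L]$ containing both endpoints. The coordinates $z_i=(1+x_i)/\lambda$ have independent truncated exponential laws on $[0,2/\lambda]$. The Neumann spectral gap of $\partial^2-\partial$ on this interval is $1/4+\pi^2\lambda^2/4$. By tensorization, $C_P\le4\lambda^2$.

Let $\lambda\to0$, and then $T\to\infty$. By the Skorokhod formula on the half-line, the endpoints in coordinate $i$ converge, jointly in $\delta$, to

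$$z_i^\delta=\sup_{t\ge0}\big(\sqrt\delta\,B_i(t)-\delta t/2\big).$$

Each of these has law $\mathrm{Exp}(1)$. Put $V_i=\sup_{\delta\in[1,e^L]}z_i^\delta$ and

$$b(d,L)=\mathbb E\max_{i\le d}V_i-\mathbb E\max_{i\le d}z_i^1 .$$

Apply (7) with $f=\max_ix_i$ or $f=x_1$, use Fatou's lemma, and refine the grid. This makes $W_1/\lambda$ at least $\frac12\max\{b(d,1),b(1,L)\}$.

Suppose $B_i(t)\ge\sqrt{2rt}$ for some $t\in[2re^{-L},2r]$. Then the choice $\delta=2r/t$ gives $V_i\ge r$. Since $e^{-s/2}B_i(e^s)$ has the law of $O$,

$$\Pr(V_i\ge r)\ge\Pr\Big(\max_{[0,L]}O\ge\sqrt{2r}\Big).$$

Berman's theorem now gives $b(1,L)\ge(1-o(1))\log L$. Pickands' bound gives $\Pr(V_i\ge r)\ge c\sqrt r\,e^{-r}$ for $r\ge1$ and $L=1$. This tail is heavier than that of $z_i^1\le V_i$, so $b(1,L)\ge b(1,1)>0$.

For $d\ge3$, let $r_d=\log d+\frac12\log\log d$. For $0\le s\le r_d-1$, independence gives

$$\Pr\big(\max_iV_i<r_d-s\big)\le\exp\big(-ce^s/\sqrt{1+s}\big).$$

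Hence $\mathbb E\max_iV_i\ge r_d-C$. Since $\mathbb E\max_iz_i^1\le1+\log d$, we get $b(d,1)\ge\frac12\log\log d-C$.

The three lower bounds together give $\max\{b(d,1),b(1,L)\}\ge c(1+\log L+\log\log(ed))$, which proves the claim. ∎

### A.6 Proof of Theorem 6

Constants in this proof may depend on $p$ and $K$. We work on $[-2,1]$. The increasing affine map onto $[-1,1]$ sends $0$ to $1/3$, multiplies $Q''$ by $9/4$, and preserves $L$.

**Step 1: Construction.** For small $\lambda$, define $b\in(1/2,1)$ by $e^{b^2/(2\lambda)}=\frac{1-p}p\lambda e^{1/(2\lambda)}$, so that $b\to1$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Set

$$Q(0)=0,\qquad Q'(x)=x\,\zeta\big((x+b)/\lambda^2\big).$$

Then $Q''\le1$. For $x\ge-b$ we have $Q=x^2/2$, and for $x\le-b$ we have $b^2/2\le Q\le b^2/2+O(\lambda^2)$.

The integrals of $e^{Q/\lambda}$ over $(0,1]$ and $[-2,0]$ are asymptotic to $\lambda e^{1/(2\lambda)}$ and $e^{b^2/(2\lambda)}$ respectively. Thus $p_\lambda:=\mu(x>0)\to p$, and the partition function satisfies $Z\asymp e^{b^2/(2\lambda)}$. Also,

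$$\mu\Big(x>0,\ Q(x)\le\max_{[-2,0]}Q\Big)=O(\lambda). \tag{8}$$

Take steps $2\lambda\alpha_k$, where $\alpha_k=e^{(k-1)\Delta}\in[1,e]$ and $\Delta=L/(K-1)$. Away from the boundary,

$$dX^k=\alpha_kQ'(X^k)\,dt+\sqrt{2\lambda\alpha_k}\,dB.$$

Put $\epsilon=\frac b2\tanh(\Delta/4)$. By hypothesis, $\epsilon^2/(\lambda\log(1/\lambda))\to\infty$.

**Step 2: Two chains rarely visit the barrier together.** We claim that, for $k\ne l$ and $t\ge\lambda^{-2}$,

$$\Pr\big(|X_t^k|\le\epsilon,\ |X_t^l|\le\epsilon\big)\le C\lambda^{-10}e^{-b^2/(2\lambda)-\epsilon^2/\lambda}. \tag{9}$$

For $s\le t$, define

$$q_s^k=e^{-\alpha_k(t-s)},\qquad N_s^k=\sqrt{2\lambda\alpha_k}\int_s^te^{-\alpha_k(r-s)}dB_r.$$

If $|X^k|<b$ on $(s,t]$, the equation is linear there, and $q_s^kX_t^k=X_s^k+N_s^k$.

Divide the window $[t-\lambda^{-2},t]$ into $\lceil\lambda^{-5}\rceil$ equal cells. We discard two kinds of events, each of probability at most $Ce^{-c/\lambda^2}$.

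- One of the two chains stays in $(-b,b)$ for the whole window. At the left endpoint $s$, this forces $|X_s+N_s|\le e^{-1/\lambda^2}$, where $N_s$ is Gaussian, independent of $X_s$, and has variance of order $\lambda$.
- The oscillation of $B$ on some cell exceeds $\sqrt\lambda/5$.

On the rest of the event in (9), let $s$ be the first grid point at or after the last time that $|X^k|=b$. Then $|X_s^k|\ge b-\lambda$, so $|N_s^k|\ge b-\lambda-\epsilon q_s^k$. The same holds for chain $l$ at some grid point $s'$.

Now fix deterministic grid points $s,s'$, and abbreviate the corresponding quantities as $N,N',q,q'$. The variances of $N$ and $N'$ are $\lambda(1-q^2)$ and $\lambda(1-q'^2)$. Their covariance satisfies

$$0\le\mathrm{Cov}(N,N')\le\frac{2\lambda\sqrt{\alpha_k\alpha_l}}{\alpha_k+\alpha_l}\le\lambda\varrho,\qquad\varrho=\operatorname{sech}(\Delta/2).$$

Hence each of $\pm N\pm N'$ has variance at most $\lambda(2+2\varrho-q^2-q'^2)$. Apply the Chernoff bound with parameter $\theta/\lambda$, where $\theta=b/(1+\varrho)$, and use $\theta\epsilon q-\theta^2q^2/2\le\epsilon^2/2$. This gives

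$$\Pr\big(|N|+|N'|\ge2b-2\lambda-\epsilon(q+q')\big)\le4\exp\Big(2-\frac{b^2}{\lambda(1+\varrho)}+\frac{\epsilon^2}\lambda\Big).$$

Since $b^2/(1+\varrho)=b^2/2+2\epsilon^2$, a union bound over $s,s'$ proves (9).

**Step 3: The modes become independent.** We use a Poisson-equation test function, a standard device in metastability (Evans & Tabrizian, 2016). Let

$$\chi=\mathbf 1_{x>0}-p_\lambda,\qquad\Theta(x)=\frac{\int_x^1\chi\,d\mu}{p_\lambda(1-p_\lambda)}\in[0,1].$$

Define $\phi$ by $\phi(-2)=-p_\lambda$ and $\phi'=(2\pi\lambda)^{-1/2}e^{-Q/\lambda}\Theta$. Then $\phi'$ is Lipschitz and vanishes at both ends of the interval. Away from $0$,

$$\lambda\phi''+Q'\phi'=-\gamma\chi,\qquad\gamma=\frac{\sqrt{\lambda/(2\pi)}}{Zp_\lambda(1-p_\lambda)}\asymp\sqrt\lambda\,e^{-b^2/(2\lambda)}.$$

Because $\mu(|x|\le1/2)\to0$, we have $\Theta\to1$ uniformly on $[-1/2,1/2]$. It follows that $\phi$ is uniformly bounded and that $\phi-\chi\to0$ uniformly on $\{|x|\ge1/2\}$. In particular, $\|\phi-\chi\|_{L^1(\mu)}\to0$.

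For a nonempty set $\mathcal S$ of indices, let $F(t)=\mathbb E\prod_{k\in\mathcal S}\phi(X_t^k)$. Itô's formula has no boundary terms, and each $X_t^k$ has law $\mu$. Therefore, for almost every $t$,

$$\Big|F'(t)+\gamma\sum_{k\in\mathcal S}\alpha_kF(t)\Big|\le C\gamma\|\phi-\chi\|_{L^1(\mu)}+C\sum_{k\ne l}\mathbb E\,e^{-(Q(X_t^k)+Q(X_t^l))/\lambda}.$$

The last sum bounds the cross-variations caused by the shared noise.

We have $Q\ge0$ everywhere, $Q\ge\epsilon^2/2$ outside $[-\epsilon,\epsilon]$, and $\int e^{-Q/\lambda}d\mu=3/Z$. Each expectation in the sum is thus at most the probability in (9) plus $6e^{-\epsilon^2/(2\lambda)}/Z$. Both terms are $o(\gamma)$.

Hence $F'=-\gamma\big(\sum_{k\in\mathcal S}\alpha_k\big)F+o(\gamma)$, uniformly for $t\ge\lambda^{-2}$. Since $F$ is bounded and $\gamma(T-\lambda^{-2})\to\infty$, we get $F(T)\to0$. Consequently $\mathbb E\prod_{k\in\mathcal S}\chi(X_T^k)\to0$ for every nonempty $\mathcal S$.

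**Step 4: Conclusion.** Expanding the product gives

$$\Pr\big(X_T^k\le0\text{ for all }k\big)=\mathbb E\prod_k\big(1-p_\lambda-\chi(X_T^k)\big)\to(1-p)^K.$$

By (8), outside an event of probability $O(\lambda)$, the greedy rule returns a positive action whenever one is available. Hence $\nu(x>0)\to1-(1-p)^K$. ∎
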